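\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{\arg\!\min}
\DeclareMathOperator{\lmo}{lmo}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Can Adaptive Steepest Descent Do Without Backtracking?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Adaptive gradient descent needs neither a line search nor a global Lipschitz constant. Its counterpart for linear minimization oracles, Adaptive Conditional Gradient Descent, checks every step by backtracking. We study when this check can be removed from Normalized Steepest Descent, for objectives whose gradient is Lipschitz-continuous on bounded sets. A step-size rule is called backtracking-free if it accepts every step and examines the objective only at the iterates.
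For quasar-convex functions on $\R^n$ with bounded sub-level sets, we prove that a convergent backtracking-free rule exists if and only if the norm is Euclidean or $n\le2$. In any other norm, every such rule has a $C^\infty$ star-convex instance on which, with probability arbitrarily close to one, it never improves on its starting point. This holds even with randomization, derivatives of all orders and bounded momentum.
For convex functions on $\R^n$ with a minimizer, we give a rule that works in every norm, using one gradient per iteration and no function values. Its iterates converge, and the best iterate has error $\mathcal O(1/N)$ with a dimension-dependent constant. Finite dimension is essential: in $\ell^1$ and $\ell^\infty$, every deterministic backtracking-free rule fails on some convex function. With backtracking, the function values converge to the minimum in all of these settings.
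\end{abstract}

\section{Introduction}

\subsection{Problem Context}

Sign descent, greedy coordinate descent and the spectral descent behind Muon are instances of one algorithm, which moves along the output of a Linear Minimization Oracle (LMO) over the unit-ball of a norm. The norm determines the direction, and the length of the step is left to the user. For the Euclidean norm, Malitsky and Mishchenko \cite{MM20} showed that this length can be computed from gradients that have already been observed. Their method never tests a step before taking it, yet it converges on every convex function that has a minimizer and a locally Lipschitz gradient.

Khademi and Silveti-Falls \cite{KS25} brought the same curvature estimate to LMO-based methods. They point out that it is hard to use on its own in a non-Euclidean geometry, and their Adaptive Conditional Gradient Descent (ACGD) uses it only to initialize a backtracking loop. We ask whether the loop is needed, or whether a better step-size formula could replace it.

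We consider the problem
\begin{equation}\tag{P}\label{P}
\min_{x\in\mathcal X} f(x),
\end{equation}
where $\mathcal X=\R^n$ carries an arbitrary norm $\|\cdot\|$ with closed unit-ball $\C$. In Section~\ref{sec:infinite} we also take $\mathcal X=\ell^1$ or $\ell^\infty$. We assume that $f$ has a minimizer $x^\star$ and is \emph{locally smooth}, meaning that $\nabla f$ is Lipschitz-continuous on bounded sets. With $\lmo(g):=\argmin_{v\in\C}\ip gv$, Normalized Steepest Descent is the iteration
\begin{equation}\label{eq:nsd}
x^{k+1}=x^k+t_kv^k,\qquad v^k\in\lmo(\nabla f(x^k)),\qquad t_k\ge0.
\end{equation}

The question is specific to unconstrained problems. Conditional Gradient iterates stay in a compact set, on which local smoothness is global, and open-loop step-sizes converge there even for quasar-convex objectives \cite{MR25}. In \eqref{eq:nsd}, one step that is too long can lead to a region of higher curvature, where the next step is too long again. Backtracking prevents this by keeping the iterates in a sub-level set. The Euclidean analysis prevents it by controlling the distance to $x^\star$. Without backtracking and in a general norm, neither safeguard is available.

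\subsection{Related Work}

The analysis of \cite{MM20} has been extended to proximal steps \cite{LTSP25,MM24}, to Bregman steps \cite{OLT25} and to nonlinearly preconditioned steps \cite{ITT26}. To our knowledge, no result of this kind covers steepest descent in an arbitrary norm under local smoothness alone. One obstacle, emphasized in \cite{RQ26}, is that a non-Euclidean step can increase the distance to a solution.

For LMO-based methods, backtracking on a Lipschitz estimate was analyzed in \cite{PNAJ20} and combined with gradient differences in \cite{KS25}. The closest work without a line search is the auto-conditioned framework of \cite{GSH26}, which covers Frank-Wolfe and Matching Pursuit. It assumes a globally Lipschitz gradient, uses function values, and discards any trial point that does not decrease the objective. Steepest descent has also been studied when the curvature is bounded by a prescribed function of the objective value \cite{VSB26}. We assume no bound on how fast the curvature grows.

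On the negative side, sign descent and Muon can fail on \emph{non-smooth} convex functions \cite{KRSJ19,LLZ26,PKCGG26}. Gradient descent with diminishing step-sizes can diverge on locally smooth \emph{non-convex} functions \cite{PB24}, and our construction shares with that work the idea of hiding steep ramps between iterates. Our finite-dimensional examples are $C^\infty$ and star-convex, and are solved by backtracking. They exist for exactly the non-Euclidean norms in dimension at least three.

\paragraph{Contributions}
Our results concern the backtracking-free rules of Definition~\ref{def:rule} and are summarized in Table~\ref{tab:summary}.

First, we classify the norms on $\R^n$ in which such a rule can minimize every locally smooth quasar-convex function with bounded sub-level sets. They are the Euclidean norms and the norms on $\R^2$ (Corollary~\ref{cor:class}). In every other norm, no backtracking-free rule can even guarantee an improvement on $x^0$ (Theorem~\ref{thm:impossible}). Thus no step-size formula can replace the loop in ACGD on this class.

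Second, for convex objectives we obtain a theorem of Malitsky--Mishchenko type in every norm on $\R^n$ (Theorem~\ref{thm:convex}). The algorithm takes the first trial step of ACGD, subject to a cap on its length that is updated from gradients. The $\mathcal O(1/N)$ bound has a very large dimension-dependent constant. We therefore also give a bound in terms of the radius and curvature observed along the run, which has no explicit dependence on $n$ and loses a logarithm.

Third, we show that the convex result does not extend to all normed spaces. Every deterministic backtracking-free rule fails on a convex function in $\ell^1$, and likewise in $\ell^\infty$ (Theorem~\ref{thm:infinite}).

\begin{table}[htbp]
\centering
\caption{Existence of a backtracking-free rule that minimizes every locally smooth function of the class}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Objective & Space & Rule exists & Result\\
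\midrule
Quasar-convex, bounded sub-level sets & Euclidean $\R^n$, or $n\le2$ & Yes & Theorem~\ref{thm:plane}\\
Quasar-convex, bounded sub-level sets & Any other norm on $\R^n$ & No, even randomized & Theorem~\ref{thm:impossible}\\
Convex, with a minimizer & Any norm on $\R^n$ & Yes & Theorem~\ref{thm:convex}\\
Convex, with a minimizer & $\ell^1$, $\ell^\infty$ & No deterministic rule & Theorem~\ref{thm:infinite}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:prelim} defines the class of rules, shows that backtracking succeeds under local smoothness, and recalls two theorems from convex geometry. Section~\ref{sec:quasar} proves the classification for quasar-convex functions. Section~\ref{sec:convex} treats convex functions, first in $\R^n$ and then in sequence spaces. Section~\ref{sec:conclusion} lists open questions.

\subsection*{Notation and Conventions}

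We write $\|\cdot\|_\ast$ for the dual norm and $\|\cdot\|_2$ for the standard Euclidean norm. A norm is \emph{Euclidean} if it comes from some inner product. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. Along a run we set
\[
g^k:=\nabla f(x^k),\qquad G_k:=\|g^k\|_\ast,\qquad h_k:=f(x^k)-f^\star,\qquad T_k:=\sum_{j<k}t_j,
\]
where $f^\star=f(x^\star)$. For $\eta\in]0,1]$, the function $f$ is \emph{$\eta$-quasar-convex} \cite{HSS20} if $\ip{\nabla f(x)}{x-x^\star}\ge\eta(f(x)-f^\star)$ for all $x$, and \emph{star-convex} if this holds with $\eta=1$. A critical point of such a function is a minimizer. A run stops if it reaches one, and in convergence proofs we assume that it does not.

We fix a non-decreasing $C^\infty$ function $\chi\colon\R\to[0,1]$ that is zero on $]-\infty,0]$, positive on $]0,+\infty[$, and equal to $1$ on $[1,+\infty[$.

\section{Preliminaries}\label{sec:prelim}

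\subsection{Backtracking-Free Rules}

\begin{definition}\label{def:rule}
A \emph{backtracking-free rule} runs \eqref{eq:nsd} and chooses $(t_k,v^k)$ as a measurable function of a random seed, the points $x^0,\dots,x^k$, and the values and all existing derivatives of $f$ at these points. It is \emph{deterministic} if it ignores the seed. In the variant with \emph{bounded momentum}, the direction is
\[
v^k\in\lmo\Big(g^k+\sum_{j<k}\omega_{kj}g^j\Big),\qquad \omega_{kj}\ge0,\qquad \sum_{j<k}\omega_{kj}\le\Omega,
\]
where the rule also chooses the weights and $\Omega$ is a fixed constant.
\end{definition}

The definition includes open-loop schedules and step-sizes of Polyak, Barzilai--Borwein, AdaGrad and Malitsky--Mishchenko type. Bounded momentum includes exponential averaging of gradients with a fixed factor. The definition excludes evaluations away from the iterates, rejected steps, restarts and weight decay.

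Iteration \eqref{eq:nsd} is unchanged by an affine change of coordinates, provided that the norm is transported with it. We use this freely.

\subsection{Convergence with Backtracking}

Fix $\gamma\in]0,1]$, $\delta>0$ and $\beta>1$. The curvature estimate of \cite{KS25} is
\begin{equation}\label{eq:secant}
\hat L_k:=\gamma\left(\frac{\|g^k-g^{k-1}\|_\ast}{\|x^k-x^{k-1}\|}+\delta\right)\quad(k\ge1),\qquad \hat L_0:=\gamma\delta.
\end{equation}
(In \cite{KS25}, $\hat L_0$ is computed from an auxiliary point, which makes no difference below.) For \eqref{P}, ACGD takes $t_k=G_k/L_k$, where $L_k$ is the first of $\hat L_k,\beta\hat L_k,\beta^2\hat L_k,\dots$ for which
\begin{equation}\label{eq:decrease}
f(x^k+t_kv^k)\le f(x^k)-\tfrac12t_kG_k.
\end{equation}
The analysis in \cite{KS25} assumes global smoothness. Convergence of the values does not require it.

\begin{proposition}\label{prop:acgd}
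Let $f$ be locally smooth and $\eta$-quasar-convex on a normed space, and assume that $\lmo(\nabla f(x))\neq\emptyset$ for all $x$. Then ACGD satisfies $h_k\to0$.
\end{proposition}
\begin{proof}
Each backtracking loop terminates by local smoothness, and $h_k$ is non-increasing. Suppose that $h_k\ge\varepsilon>0$ for all $k$, and let $R_0=\|x^0-x^\star\|$. Quasar-convexity gives $G_k\ge\eta\varepsilon/(R_0+T_k)$. By \eqref{eq:decrease},
\[
\log\frac{R_0+T_N}{R_0}\le\sum_{k<N}\frac{t_k}{R_0+T_k}\le\frac{2h_0}{\eta\varepsilon}.
\]
So $T_N$ is bounded, the iterates are bounded, and $G_k$ stays in a compact subset of $]0,+\infty[$. Trial steps have length at most $G_k/(\gamma\delta)$. Hence all trial points lie in one ball, on which $\nabla f$ has some Lipschitz constant $L$. The descent lemma gives $L_k\le\beta(L+\delta)$. Then $t_k$ is bounded away from zero, which contradicts the boundedness of $T_N$.
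\qed
\end{proof}

\subsection{Two Facts from Convex Geometry}

\paragraph{The Blaschke--Kakutani Theorem} If $n\ge3$ and every linear hyperplane of $(\R^n,\|\cdot\|)$ is the range of a linear projection of operator norm one, then the norm is Euclidean. See \cite{Kak39}, and \cite{Jam47} for the version with hyperplanes.

\paragraph{John's Theorem} Every convex body in $\R^m$ contains an ellipsoid whose dilation by $m$ about its center contains the body. For a body symmetric about the origin, the ellipsoid can be centered at the origin and the factor $\sqrt m$ suffices \cite{John48}.

\section{Step-Size Selection for Quasar-convex Functions}\label{sec:quasar}

\subsection{Euclidean Norms and Normed Planes}

In these geometries, short steps do not increase a suitable distance to $x^\star$. In the plane, that distance is given by the antinorm \cite{MS06}.

\begin{lemma}\label{lem:fejer}
Assume that $\|\cdot\|$ is Euclidean or that $n\le2$. There is a norm $\nu$ such that $\nu(x+tv)\le\nu(x)$ whenever $g\ne0$, $v\in\lmo(g)$ and $0\le t\|g\|_\ast\le\ip gx$.
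\end{lemma}
\begin{proof}
Let $y=x+sv$ with $s=\ip gx/\|g\|_\ast$, so that $\ip gy=0$. By convexity it suffices to have $\nu(y)\le\nu(x)$. If the norm is Euclidean, then $y$ is an orthogonal projection of $x$ for its inner product, and we take $\nu=\|\cdot\|$. This includes $n=1$.

If $n=2$, take $\nu(x)=\max_{w\in\C}|\det(x,w)|$. The linear form $\det(y,\cdot)$ is a multiple of $\ip g\cdot$, so its absolute value is maximized over $\C$ at $v$. Therefore $\nu(y)=|\det(y,v)|=|\det(x,v)|\le\nu(x)$.
\qed
\end{proof}

\begin{theorem}[Quasar-convex Convergence without Backtracking]\label{thm:plane}
Assume that $\|\cdot\|$ is Euclidean or that $n\le2$. Let $f\colon\R^n\to\R$ be locally smooth and $\eta$-quasar-convex with bounded sub-level sets. Then \eqref{eq:nsd} with
\[
t_k=\frac{2}{(k+2)\max\{1,G_k\}}
\]
satisfies $h_k\to0$.
\end{theorem}
\begin{proof}
If $\eta h_k\ge1$, then $t_kG_k\le1\le\ip{g^k}{x^k-x^\star}$, and Lemma~\ref{lem:fejer} gives $\nu(x^{k+1}-x^\star)\le\nu(x^k-x^\star)$. If $\eta h_k<1$, then $x^{k+1}$ is within distance $1$ of a fixed bounded set. So the iterates stay in a ball of some radius $R$ around $x^\star$. With $L$ a Lipschitz constant of $\nabla f$ on this ball,
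\[
h_{k+1}\le h_k-t_kG_k+\frac L2t_k^2\le h_k-\frac\eta Rt_kh_k+\frac L2t_k^2.
\]
Since $\sum t_k^2<+\infty$, the sequence $h_k$ converges and $\sum t_kh_k<+\infty$. Since $G_k$ is bounded, $\sum t_k=+\infty$. The limit is therefore zero.
\qed
\end{proof}

\subsection{All Other Norms}

Star-convexity about the origin forces the gradient at a non-optimal point $x$ to have a positive inner product with $x$. The next lemma shows that, for the remaining norms, this is compatible with descent directions that always point deeper into a cone.

\begin{lemma}\label{lem:escape}
Let $n\ge3$ and let $\|\cdot\|$ be non-Euclidean. In suitable linear coordinates there are a finite set $\mathcal U\subset\R^n$ and constants $\sigma,\rho>0$ such that
\begin{itemize}
\item[(a)] $\max_{u\in\mathcal U}\ip ux\ge\sigma\|x\|_2$ for every $x\ge0$;
\item[(b)] if $\|g-u\|_2\le\rho$ for some $u\in\mathcal U$, then every $v\in\lmo(g)$ satisfies $v\ge0$.
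\end{itemize}
\end{lemma}
\begin{proof}
By the Blaschke--Kakutani theorem there is $a\ne0$ such that every linear projection onto $\{x:\ip ax=0\}$ has norm greater than one. Define
\[
\mathcal V:=\{u:\ip av>0\text{ for all }v\in\lmo(u)\}.
\]
This set is open, because $\lmo$ has a closed graph and takes values in a compact set.

We claim that each $x\ne0$ with $\ip ax\ge0$ satisfies $\ip ux=0$ for some $u\in\mathcal V$. If $\ip ax=0$, take $u=-a$. Otherwise rescale so that $\ip ax=1$, and consider the projection $P=I-xa^\top$, whose norm is some $\pi>1$. Choose $\varphi$ with $\|\varphi\|_\ast=1$, $\|P^\top\varphi\|_\ast=\pi$ and $\ip\varphi x\ge0$. Put $u=P^\top\varphi=\varphi-\ip\varphi xa$. Then $\ip ux=0$, and each $v\in\lmo(u)$ satisfies
\[
-\pi=\ip uv\ge-1-\ip\varphi x\ip av.
\]
This forces $\ip av>0$, which proves the claim.

As $\mathcal V$ is open, adding a small positive multiple of $x$ to $u$ gives an element of $\mathcal V$ whose inner product with $x$ is positive. By compactness of the closed hemisphere, there are a finite set $\mathcal U\subset\mathcal V$ and $\sigma>0$ such that the inequality in (a) holds whenever $\ip ax\ge0$.

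Choose $\rho$ so that the closed $\rho$-balls around the points of $\mathcal U$ lie in $\mathcal V$. The LMO outputs over these balls form a compact set $Y$, on which $\ip a\cdot$ is positive. Let $b_1,\dots,b_n$ span $a^\perp$ and sum to zero. For small $\epsilon>0$, the vectors $a_i=a+\epsilon b_i$ form a basis, and each $\ip{a_i}\cdot$ is positive on $Y$. Use the numbers $\ip{a_i}x$ as the coordinates of $x$. Then $Y$ lies in the non-negative orthant. The orthant lies in $\{\ip a\cdot\ge0\}$, because $a$ is the average of the $a_i$. After adjusting $\sigma$ and $\rho$ to the new coordinates, (a) and (b) hold.
\qed
\end{proof}

We now build a staircase over the orthant. On each of its cells the gradient is nearly parallel to a vector of $\mathcal U$, so the coordinates of the iterates can only increase. The function rises on thin ramps between cells. The iterates cross each grid hyperplane at most once, which gives the rule no opportunity to search for a ramp.

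\begin{theorem}[Failure of Every Backtracking-Free Rule]\label{thm:impossible}
Let $n\ge3$, let $\|\cdot\|$ be non-Euclidean, and let $x^0\in\R^n$ and $\varepsilon\in]0,1[$. For every backtracking-free rule, with or without bounded momentum, there is a $C^\infty$ star-convex function $f$, with bounded sub-level sets and a unique minimizer, such that
\[
\mathbb P\big(f(x^k)\ge f(x^0)>f^\star\ \text{ for all }k\in\mathbb N\big)\ge1-\varepsilon.
\]
In particular, for a deterministic rule no iterate improves on $x^0$.
\end{theorem}
\begin{proof}
We work in the coordinates of Lemma~\ref{lem:escape}. A rule without momentum corresponds to $\Omega=0$.

\textbf{Cells.} For a positive integer $m_0$, let $\mathcal M=\{m\in\mathbb Z^n:m\ge m_0\mathbf 1\}$ and
\[
C_m:=\prod_{i=1}^n\,]m_i,m_i+1],\qquad m\in\mathcal M.
\]
Choose $u_m\in\mathcal U$ with $\ip{u_m}m\ge\sigma\|m\|_2$. Since $\mathcal U$ is finite and the cells have diameter $\sqrt n$, we can fix $m_0$ so large that $\ip{u_m}x\ge1$ on $C_m$ for all $m\in\mathcal M$. Place the origin so that $x^0=(m_0+1)\mathbf 1$. This is the top corner of the first cell, whose index is $o:=m_0\mathbf 1$.

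\textbf{The function.} Let $p_m(x):=\ip{u_m}x\,\chi(\ip{u_m}x)$. For heights $K_m>0$ and widths $\tau_m>0$ to be chosen, define
\begin{equation}\label{eq:staircase}
f(x):=\|x\|_2^2+\sum_{m\in\mathcal M}K_m\,p_m(x)\prod_{i=1}^n\chi\Big(\frac{x_i-m_i}{\tau_m}\Big).
\end{equation}
Only finitely many terms are non-zero on any bounded set, so $f$ is $C^\infty$. We have $f(0)=0$ and $f\ge\|\cdot\|_2^2$, so the sub-level sets are bounded and $0$ is the only minimizer. Next, $\ip{\nabla p_m(x)}x\ge p_m(x)\ge0$. Each factor in the product is non-negative and has a non-negative derivative in the direction $x$, because $m_i>0$. The product rule gives
\[
\ip{\nabla f(x)}x\ge f(x)+\|x\|_2^2.
\]
Thus $f$ is star-convex for every choice of the parameters.

\textbf{Heights.} Away from the ramps, $f$ agrees on $C_m$ with
\[
F_m(x):=\|x\|_2^2+\sum_{l\in\mathcal M,\ l\le m}K_l\,p_l(x).
\]
On $C_m$ we have $\nabla p_m=u_m$, so $\nabla F_m-K_mu_m$ depends there only on the $K_l$ with $l\le m$ and $l\ne m$. By induction on $\sum_im_i$, we can therefore choose the heights so that
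\begin{equation}\label{eq:heights}
\rho K_m\ge\sup_{C_m}\|\nabla F_m-K_mu_m\|_2+\Omega\max_{l\le m,\ l\ne m}\ \sup_{C_l}\|\nabla F_l\|_2,
\end{equation}
where an empty maximum is zero, and so that $K_m\ge F_o(x^0)$ for $m\ne o$.

\textbf{An auxiliary run.} Run the rule from $x^0$, but at an iterate $x^k\in C_m$ give it the value and derivatives of $F_m$. This run does not involve the widths. We show by induction that it is well defined and that
\begin{equation}\label{eq:monotone}
x^0\le x^1\le x^2\le\cdots.
\end{equation}
Suppose that this holds up to $x^k\in C_m$. Every earlier iterate lies in a cell $C_l$ with $l\le m$. Let $\omega$ be the total momentum weight of the earlier iterates that lie in $C_m$ itself. By \eqref{eq:heights}, the argument of the LMO is within Euclidean distance $(1+\omega)\rho K_m$ of $(1+\omega)K_mu_m$. The LMO is invariant under positive scaling, so Lemma~\ref{lem:escape}(b) gives $v^k\ge0$. Hence $x^{k+1}\ge x^k$.

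By \eqref{eq:monotone}, any iterate different from $x^0$ lies in a cell $C_m$ with $m\ne o$. At such an iterate,
\begin{equation}\label{eq:noprogress}
F_m(x^k)\ge K_m\ge F_o(x^0).
\end{equation}

\textbf{Widths.} For $l\in\mathcal M$, define from the auxiliary run
\[
Z_l:=\inf\{x^k_i-l_i:\ k\in\mathbb N,\ 1\le i\le n,\ x^k_i>l_i\},
\]
with $\inf\emptyset=+\infty$. By \eqref{eq:monotone}, only the first crossing in each coordinate matters, so $Z_l>0$ for every seed. Hence $\mathbb P(Z_l<\tau)\to0$ as $\tau\to0$. Choose the widths so that $\sum_l\mathbb P(Z_l<\tau_l)\le\varepsilon$.

With probability at least $1-\varepsilon$ we have $Z_l\ge\tau_l$ for all $l$. Fix a seed for which this holds, and let $x^k\in C_m$ be an auxiliary iterate. If $l\le m$, then $x_i^k\ge l_i+\tau_l$ for all $i$, so the $l$-th product in \eqref{eq:staircase} equals $1$ to infinite order at $x^k$. If $l\not\le m$, then $x^k_i\le l_i$ for some $i$, so that product vanishes to infinite order. Thus $f$ and $F_m$ have the same value and derivatives at $x^k$. By induction on $k$, the run on $f$ with this seed is the auxiliary run. Inequality \eqref{eq:noprogress} completes the proof.
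\qed
\end{proof}

Theorems~\ref{thm:plane} and~\ref{thm:impossible} together give the classification.

\begin{corollary}[Classification of Norms]\label{cor:class}
For a norm on $\R^n$, the following are equivalent.
\begin{itemize}
\item[(i)] Some backtracking-free rule achieves $h_k\to0$ almost surely, from every starting point, on every locally smooth quasar-convex function with bounded sub-level sets.
\item[(ii)] The norm is Euclidean, or $n\le2$.
\end{itemize}
\end{corollary}

\begin{remark}
In Theorem~\ref{thm:impossible}, the minimizer and the optimal value depend only on the norm and on $x^0$. The conclusion therefore holds even for rules that are told $x^\star$ and $f^\star$. By Proposition~\ref{prop:acgd}, ACGD minimizes each of these functions without knowing either.
\qed
\end{remark}

\section{Algorithm and Convergence Analysis for Convex Functions}\label{sec:convex}

\subsection{Algorithm}

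A convex function cannot hide a ramp between two iterates, since a step that went too far is revealed by the next gradient. Algorithm~\ref{alg:cap} keeps such a step and shortens the steps allowed afterwards. Bounding the length of a secant step appears in the stabilized Barzilai--Borwein method \cite{BDH19}, and reducing a step-size only after an observed overshoot goes back to Kesten \cite{Kes58}.

\begin{algorithm}[htbp]
\caption{Capped Adaptive Steepest Descent}\label{alg:cap}
\textbf{Input}: $x^0\in\R^n$, initial cap $r_0>0$, and parameters $q\in]0,1[$, $\gamma\in]0,1]$, $\delta>0$.\\
\textbf{General Steps}: For $k=0,1,2,\dots$
\begin{itemize}
\item[]\textbf{(Step 1)} Compute $v^k\in\lmo(g^k)$ and the estimate $\hat L_k$ of \eqref{eq:secant}.
\item[]\textbf{(Step 2)} Set $t_k\leftarrow\min\{G_k/\hat L_k,\ r_k\}$ and $x^{k+1}\leftarrow x^k+t_kv^k$.
\item[]\textbf{(Step 3)} Evaluate $g^{k+1}$ and set
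\[
r_{k+1}\leftarrow\begin{cases}r_k,&\text{if }\ip{g^{k+1}}{v^k}\le-G_k/2\quad\text{(regular step)},\\ q\,r_k,&\text{otherwise}\quad\text{(overshoot)}.\end{cases}
\]
\end{itemize}
\textbf{Stop}: Terminate if $g^k=0$.
\end{algorithm}

By convexity, $f(x^k)-f(x^{k+1})\ge-t_k\ip{g^{k+1}}{v^k}$, so regular steps satisfy the sufficient decrease condition \eqref{eq:decrease}. The overshoots have total length at most $r_0/(1-q)$.

These two facts do not immediately bound the iterates. A short overshoot can raise $f$ by an arbitrary amount, and the regular steps that follow it can move away from $x^\star$. The next subsection shows that in finite dimension the total effect is at most proportional to the length of the overshoots.

\subsection{A Length Bound for Non-monotone Sequences}

Related length bounds are known for Euclidean descent curves of quasiconvex functions \cite{DDDL15,MP91} and for self-contracted curves in normed spaces \cite{ST17}. From this literature we borrow the use of a finite net of directions. Our sequences need not be monotone or self-contracted, so we prove the required bound directly. All distances in this subsection are Euclidean.

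\begin{definition}
A \emph{cut sequence} consists of points $x_0,\dots,x_N\in\R^n$ with real labels $\lambda_0,\dots,\lambda_N$ and, for each step $k<N$, a number $s_k\ge\|x_{k+1}-x_k\|_2$ and an affine function $\phi_k$. The slope $u_k=\nabla\phi_k$ must satisfy $\|u_k\|_2\le1$, and
\begin{equation}\label{eq:cut}
\phi_k(x_j)\le0\qquad\text{for all }j\in\{0,\dots,N\}\text{ with }\lambda_j\le\lambda_{k+1}.
\end{equation}
\end{definition}

Given $c\in]0,1]$, the \emph{defect} of step $k$ is $e_k:=\max\{0,\,cs_k-\phi_k(x_k)\}$. The steps of an interval $[a,b]$ are those with $a\le k<b$, and we write
\[
S[a,b]:=\sum_{a\le k<b}s_k,\qquad E[a,b]:=\sum_{a\le k<b}e_k,\qquad \Delta[a,b]:=\max\big(\{0\}\cup\{\phi_k(x_a):a\le k<b\}\big).
\]
Without an argument, these refer to $[0,N]$. The sequence is \emph{$(c,A)$-stable} if $S[a,b]\le A(\Delta[a,b]+E[a,b])$ for every interval. A restriction of a cut sequence to an interval is again a cut sequence. By \eqref{eq:cut},
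\begin{equation}\label{eq:excursion}
\Delta[a,b]=0\qquad\text{if }\lambda_a\le\lambda_j\text{ for all }j\in[a,b].
\end{equation}

\begin{lemma}\label{lem:colors}
Let $Q\ge1$ and $c\in]0,1]$. Suppose that the steps of a cut sequence are colored with at most $Q$ colors, and that the slopes of each color lie within $c/(4Q)$ of a common vector. Then the sequence is $(c,\Gamma(Q,c))$-stable, where $\Gamma(0,c):=0$ and $\Gamma(Q,c):=2Q(1+\Gamma(Q-1,c))/c$.
\end{lemma}
\begin{proof}
We use induction on $Q$. The hypothesis passes to intervals, so it suffices to treat $[0,N]$. Put $\epsilon=c/(4Q)$ and $A'=\Gamma(Q-1,c)$. An interval that misses a color is $(c,A')$-stable. For $Q=1$ this holds because such an interval has no steps.

Fix a color, with common vector $\theta$ and steps $k_1<\dots<k_p$. For a step $k$ of this color and any index $k'$,
\begin{equation}\label{eq:onestep}
cs_k\le e_k+\phi_k(x_k)\le e_k+\phi_k(x_{k'})+\ip\theta{x_k-x_{k'}}+\epsilon\|x_k-x_{k'}\|_2.
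\end{equation}
First take $(k,k')=(k_i,k_{i+1})$ with $i<p$. Let $j$ be the last index in $[k+1,k']$ with $\lambda_j\le\lambda_{k+1}$. Then $\phi_k(x_j)\le0$. The interval $[j,k']$ misses our color, and $\Delta[j,k']=0$ by \eqref{eq:excursion}. Hence
\[
\phi_k(x_{k'})\le S[j,k']\le A'E[k+1,k'].
\]
Next take $(k,k')=(k_p,k_1)$. The interval $[0,k_1]$ misses our color, so
\[
\phi_{k_p}(x_{k_1})\le\Delta+S[0,k_1]\le\Delta+A'(\Delta+E[0,k_1]).
\]
Sum \eqref{eq:onestep} over these $p$ pairs. The terms containing $\theta$ cancel, and the distances add up to at most $2S$. Therefore
\[
c\sum_{i=1}^ps_{k_i}\le(1+A')(\Delta+E)+2\epsilon S.
\]
Summing over the colors gives $cS\le Q(1+A')(\Delta+E)+cS/2$, as required.
\qed
\end{proof}

A net of the unit-ball is too large for Lemma~\ref{lem:colors} to be applied directly. We get around this by merging steps until their slopes can be averaged to a point of a net, one dimension at a time.

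\begin{lemma}\label{lem:stable}
For every $n$ and $c\in]0,1]$ there is $A(n,c)<+\infty$ such that every cut sequence in $\R^n$ is $(c,A(n,c))$-stable.
\end{lemma}
\begin{proof}
We prove the following by induction on $m\le n$. There are $\delta_m>0$ and $A_m\ge1$, depending only on $m$ and $c$, such that a cut sequence is $(c,A_m)$-stable whenever its slopes lie within $\delta_m$ of a common $m$-dimensional subspace. The case $m=n$ is the lemma. The case $m=0$ is Lemma~\ref{lem:colors} with $Q=1$.

Let $m\ge1$ and define
\begin{gather*}
B:=A_{m-1}+\frac{1+A_{m-1}}c,\qquad \hat c:=\frac1{2B},\qquad \alpha:=\frac1{4B},\qquad \varrho:=\frac{\alpha\delta_{m-1}}{4m},\\
Q:=1+\lfloor(1+2/\varrho)^m\rfloor,\qquad \delta_m:=\min\Big\{\frac{\delta_{m-1}}2,\ \frac{\hat c}{4Q}\Big\}.
\end{gather*}
Suppose that all slopes lie within $\delta_m$ of an $m$-dimensional subspace $W$. Fix a $\varrho$-net $\Theta$ of the unit-ball of $W$ with at most $Q-1$ points. Again it suffices to treat $[0,N]$.

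\textbf{Blocks.} Call an interval \emph{thin} if its slopes lie within $\delta_{m-1}$ of some $(m-1)$-dimensional subspace. Set $a_0=0$. While $a_i<N$, let $a_{i+1}$ be the least $b>a_i$ for which $[a_i,b]$ is not thin, or $N$ if there is none. This produces blocks $I_i=[a_i,a_{i+1}]$, of which only the last can be thin.

Each block is $(c,B)$-stable. Indeed, if $[a,b]$ lies in a block and $a<b$, then $[a,b-1]$ is thin. Thus $S[a,b-1]\le A_{m-1}(\Delta[a,b]+E[a,b])$, and
\[
cs_{b-1}\le e_{b-1}+\phi_{b-1}(x_a)+S[a,b-1]\le(1+A_{m-1})(\Delta[a,b]+E[a,b]).
\]

\textbf{One cut for each block.} Write $S_i,E_i,\Delta_i$ for the quantities of $I_i$. Let $\mathcal H_i$ be the convex hull of the zero function and the $\phi_k$ of this block. Some $\phi^\ast\in\mathcal H_i$ has $\phi^\ast(x_{a_i})=\Delta_i\ge S_i/B-E_i$. Since $\phi_k(x_k)\ge-e_k$, every $\phi\in\mathcal H_i$ has $\phi(x_{a_i})\ge-S_i-E_i$. Consequently, for every $\phi\in\mathcal H_i$, the function $\hat\phi_i=(1-\alpha)\phi^\ast+\alpha\phi$ belongs to $\mathcal H_i$ and satisfies
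\begin{equation}\label{eq:blockcut}
\hat\phi_i(x_{a_i})\ge\hat cS_i-E_i.
\end{equation}

Suppose that $I_i$ is not thin, and let $P_i$ be the orthogonal projection onto $W$ of the set of slopes of $\mathcal H_i$. This convex set contains $0$. Its width in every unit direction $w\in W$ is at least $\delta_{m-1}/2$. Otherwise all slopes of the block would lie within $\delta_{m-1}/2+\delta_m\le\delta_{m-1}$ of $W\cap w^\perp$, and the block would be thin. By John's theorem, $P_i$ contains a ball of $W$ of radius $\delta_{m-1}/(4m)$.

As $\phi$ ranges over $\mathcal H_i$, the projected slope of $\hat\phi_i$ therefore covers a closed ball of radius $\varrho$ inside the unit-ball of $W$. Choose $\phi$ so that the projected slope belongs to $\Theta$. The slope itself is then within $\delta_m$ of that point of $\Theta$, which we take as the color of the block. If the last block is thin, take any $\phi$ and give this block a color of its own.

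\textbf{The merged sequence.} Let $j_0=0$, and let $j_{i+1}$ be an index of least label in $\{a_i+1,\dots,a_{i+1}\}$. Consider the points $x_{j_i}$ with their labels, the lengths $\hat s_i=S[j_i,a_{i+1}]$, and the functions $\hat\phi_i$. This is a cut sequence, because $\lambda_{j_{i+1}}\le\lambda_{k+1}$ for every step $k$ of $I_i$. We mark its quantities with hats and compute its defects with $\hat c$.

For $i\ge1$, stability of $I_{i-1}$ and \eqref{eq:excursion} give $S[j_i,a_i]\le BE_{i-1}$. Setting $E_{-1}=0$ and using \eqref{eq:blockcut}, we get
\[
\hat c\hat s_i-\hat\phi_i(x_{j_i})\le\hat cS_i-\hat\phi_i(x_{a_i})+2S[j_i,a_i]\le E_i+2BE_{i-1}.
\]
Thus $\hat E\le3BE$. Also $\hat S\ge S$, and $\hat\Delta\le\Delta$ because $\hat\phi_i\in\mathcal H_i$. Lemma~\ref{lem:colors} applies to the merged sequence and yields $S\le3B\,\Gamma(Q,\hat c)(\Delta+E)$. We take $A_m:=3B\,\Gamma(Q,\hat c)$.
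\qed
\end{proof}

\subsection{Finite-Dimensional Problems ($\mathcal X=\R^n$)}

\begin{theorem}[Convex Convergence Rate without Backtracking]\label{thm:convex}
Let $\|\cdot\|$ be any norm on $\R^n$, and let $f$ be convex and locally smooth with a minimizer $x^\star$. Then Algorithm~\ref{alg:cap} has the following properties.
\begin{itemize}
\item[(i)] The iterates converge to a minimizer, and
\[
\sum_{k\ge0}\|x^{k+1}-x^k\|\le\Lambda:=A\Big(n,\frac1{2\sqrt n}\Big)\Big(\|x^0-x^\star\|+\frac{r_0}{1-q}\Big).
\]
\item[(ii)] There is $L>0$ with $\|g^{k+1}-g^k\|_\ast\le L\|x^{k+1}-x^k\|$ for all $k$. For any such $L$, set $M:=\max\{3L/q,\ L+\delta,\ G_0/r_0\}$. Then, for all $N\ge1$,
\[
\min_{k<N}G_k\le\frac{M\Lambda}N\qquad\text{and}\qquad\min_{k<N}h_k\le\frac{M\Lambda^2}N.
\]
\item[(iii)] With $R:=\sup_k\|x^k-x^\star\|$ and $\varepsilon>0$, we have $\min_{k\le N}h_k\le\varepsilon$ as soon as
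\[
N\ge\Big(1+\frac{2MR^2}\varepsilon\Big)\Big(2+\max\Big\{0,\ \log_{1/q}\frac{2LRr_0}\varepsilon\Big\}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Length.} By John's theorem we may choose coordinates with $\|x\|_2\le\|x\|\le\sqrt n\|x\|_2$. Then $G_k\ge\|g^k\|_2/\sqrt n$. Take the points $x^0,\dots,x^N$ with labels $\lambda_k=f(x^k)$ and lengths $s_k=t_k$. For an overshoot let $\phi_k=0$. For a regular step let
\[
\phi_k(x):=\frac{f(x^k)+\ip{g^k}{x-x^k}-f(x^{k+1})}{\|g^k\|_2}\le\frac{f(x)-f(x^{k+1})}{\|g^k\|_2},
\]
where the inequality is convexity. It shows that \eqref{eq:cut} holds and that $\phi_k(x^\star)\le0$. Hence $\Delta\le\|x^0-x^\star\|$.

With $c=1/(2\sqrt n)$, regular steps have zero defect by \eqref{eq:decrease}, and an overshoot has defect at most $t_k$. So $E\le r_0/(1-q)$. Lemma~\ref{lem:stable} gives $T_N\le\Lambda$ for all $N$. In particular the iterates converge to a point $x^\infty$, and $L$ exists by local smoothness.

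\textbf{Rate.} If step $j$ is an overshoot, then
\begin{equation}\label{eq:over}
Lt_j\ge\ip{g^{j+1}-g^j}{v^j}>G_j/2.
\end{equation}
Fix $k$. If there is no overshoot before step $k$, then $r_k=r_0\ge G_0/M$. Otherwise let $j<k$ be the last one, so that $r_k=qr_j\ge qt_j\ge G_j/M$. Since also $\hat L_k\le M$, we obtain $t_k\ge\min_{j\le k}G_j/M$. Summing over $k<N$ gives the first bound in (ii).

It follows that $\liminf G_k=0$, so $x^\infty$ is a minimizer. This completes (i). The second bound in (ii) follows from $h_k\le G_k\|x^k-x^\infty\|\le G_k\Lambda$.

\textbf{The bound in terms of $R$.} We have $h_k\le RG_k$, and we claim that $h_k\le RMr_k$. Before the first overshoot, $h_k\le h_0\le RG_0\le RMr_0$. If $j<k$ is the last overshoot, then \eqref{eq:over} gives
\[
h_k\le h_{j+1}\le R(G_j+Lt_j)\le3RLt_j\le3RLr_k/q\le RMr_k.
\]
Hence $t_k\ge h_k/(MR)$, and each regular step satisfies $h_{k+1}\le h_k-h_k^2/(2MR^2)$.

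Suppose that $h_k>\varepsilon$ for all $k\le N$. Each regular step among the first $N$ increases $1/h_k$ by at least $1/(2MR^2)$, so fewer than $2MR^2/\varepsilon$ of them occur in a row. Let $J$ be the number of overshoots among the first $N$ steps. If $J\ge1$, then \eqref{eq:over} at the last of them gives $q^{J-1}r_0>\varepsilon/(2LR)$. Combining this with $N<(J+1)(1+2MR^2/\varepsilon)$ proves (iii).
\qed
\end{proof}

\begin{remark}
The length bound uses nothing about $\hat L_k$ except that it is positive. The other conclusions use only $\hat L_k\le M$. The gradient differences may therefore be measured in a second norm, as recommended in \cite{KS25}, at the cost of changing $M$. The cap limits the length $t_k$, so the effective step-size $t_k/G_k$ can still grow as the gradient shrinks.
\qed
\end{remark}

\subsection{Sequence Spaces ($\mathcal X=\ell^1$ or $\mathcal X=\ell^\infty$)}\label{sec:infinite}

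We now show that no rule replaces backtracking for convex functions in $\ell^1$ or $\ell^\infty$, at least among deterministic rules. In these spaces, repairing one arbitrarily short overshoot can require a path of unit length. The construction uses triangular systems of functionals, of the kind found in James's work on non-reflexive spaces \cite{Jam64}.

\begin{lemma}\label{lem:triangular}
On $\mathcal X=\ell^1$ or $\ell^\infty$ there are linear functionals $y_0,y_1,\dots$ of norm at most $2$ with the following properties.
\begin{itemize}
\item[(a)] Let $g=\sum_lw_ly_l$ be a finite sum with $w\ge0$. Suppose that $w_i>0$ and $w_l\le8^{-l-1}w_i$ for all $l>i$. Then $\lmo(g)\ne\emptyset$, and $y_l(v)=1/2$ for all $v\in\lmo(g)$ and $l>i$.
\item[(b)] For each $i$ there is $z\in\mathcal X$ with $y_l(z)\le-1$ for $l\le i$ and $y_l(z)\le1/2$ for $l>i$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\ell^\infty$, let $y_i(x)=x_i-\sum_{l>i}2^{i-l-1}x_l$. In (a), $g$ is a summable sequence, so $\lmo(g)\ne\emptyset$. For $l>i$ its entries satisfy $g_l\le w_l-2^{i-l-1}w_i<0$. Thus $v_l=1$ for all $l>i$, which gives $y_l(v)=1/2$. For (b), take $z=-2\cdot\mathbf 1$.

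On $\ell^1$, let $\xi_l=1+2^{-l}$ and $y_i(x)=\sum_{l\ge i}\xi_lx_l-\frac12\sum_{l<i}x_l$. In (a), put $\bar w=\sum_lw_l$. All entries of $g$ are at least $-\bar w/2$, and $g_l\le\xi_{i+1}\bar w$ for $l>i$. On the other hand,
\[
g_i\ge\xi_i\bar w-3\sum_{l>i}w_l>\xi_i\bar w-2^{-i-1}w_i\ge\xi_{i+1}\bar w.
\]
So $\lmo(g)$ is non-empty and consists of vectors $v\le0$ supported on $\{0,\dots,i\}$ whose entries sum to $-1$. These satisfy $y_l(v)=1/2$ for $l>i$. For (b), take minus the $i$-th unit vector.
\qed
\end{proof}

\begin{theorem}[Failure on Convex Functions in Sequence Spaces]\label{thm:infinite}
Let $\mathcal X=\ell^1$ or $\ell^\infty$, and let $x^0\in\mathcal X$. For every deterministic backtracking-free rule there is a convex, $C^\infty$, locally smooth function $f$ with a minimizer such that $\lmo(\nabla f(x))\neq\emptyset$ for all $x$ and
\[
f(x^k)\ge f(x^0)>f^\star\qquad\text{for all }k\in\mathbb N.
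\]
\end{theorem}
\begin{proof}
Translate so that $x^0=0$, and let $\psi(s)=\int_{-\infty}^s\chi$. We build $f$ in stages as a sum of convex terms $K_i\psi(y_i(x)-b_i)$. The gradient of a finite sum of such terms is $\sum_iw_iy_i$, with $w_i=K_i\chi(y_i(x)-b_i)\in[0,K_i]$.

Start with the single term $\psi(y_0(x)+1)$, so that $f(x^0)=\psi(1)>0$. If the rule never moves, the construction ends. Otherwise let $k$ be the first index with $T_k>0$. By Lemma~\ref{lem:triangular}(a), the following holds with $m=1$:
\begin{itemize}
\item[(H)] $f$ consists of the terms $0,\dots,m-1$; $f(x^j)\ge\psi(1)$ for $j<k$; $T_k>T_{k-1}$; and $y_l(x^j)=T_j/2$ for all $l\ge m$ and $j\le k$.
\end{itemize}

\textbf{One stage.} Given (H), choose $b\in]T_{k-1}/2,T_k/2[$, and set $\kappa=(T_k/2-b)/2$ and $m'=m+\lceil2/\kappa\rceil$. Add the terms $i=m,\dots,m'-1$ with $b_i=b$. Choose their coefficients, from last to first, so that
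\[
K_i\psi(\kappa)\ge\psi(1)\qquad\text{and}\qquad K_l\le8^{-l-1}K_i\chi(\kappa)\quad\text{for }i<l<m'.
\]
The new terms vanish near $x^0,\dots,x^{k-1}$, so the iterates up to $x^k$ are unchanged. Continue the run on the new function. Put $k_{m-1}=k$, and for $i=m,\dots,m'-1$ let $k_i$ be the first index $j\ge k_{i-1}$ with $y_i(x^j)<b+\kappa$.

For $k_{i-1}\le j<k_i$, term $i$ gives $f(x^j)\ge\psi(1)$ and $w_i\ge K_i\chi(\kappa)$. Lemma~\ref{lem:triangular}(a) then applies with this $i$. By induction on $i$, we have $y_l(x^j)=T_j/2$ for all $l>i$ and $j\le k_i$.

If some $k_i$ is infinite, then $f(x^j)\ge\psi(1)$ for all $j$, and the construction ends. Otherwise $y_i(x^{k_{i-1}})\ge T_k/2=b+2\kappa$, while $y_i(x^{k_i})<b+\kappa$. As $y_i$ has norm at most $2$, this forces $T_{k_i}-T_{k_{i-1}}\ge\kappa/2$. Minimality of $k_i$ also gives $T_{k_i}>T_{k_i-1}$. Hence (H) holds for $m'$ and $k':=k_{m'-1}$, with $T_{k'}\ge T_k+1$, and we start the next stage.

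\textbf{The final function.} The threshold of the next stage exceeds $T_{k'-1}/2\ge T_k/2$. So if there are infinitely many stages, the thresholds tend to $+\infty$. In all cases, only finitely many terms are non-zero on a bounded set. Thus $f$ is convex, $C^\infty$ and locally smooth. The LMO is non-empty at every non-zero gradient, by Lemma~\ref{lem:triangular}(a) with the largest $i$ such that $w_i>0$.

Later terms vanish near earlier iterates, so the run on $f$ is the constructed one, and $f(x^j)\ge\psi(1)=f(x^0)$ for all $j$. Finally, all thresholds are at least $-1$, and only finitely many are below $1/2$. Lemma~\ref{lem:triangular}(b) therefore gives a point at which every term vanishes. It is a minimizer, and $f^\star=0$.
\qed
\end{proof}

Proposition~\ref{prop:acgd} applies to these functions, so ACGD drives their values to the minimum.

\section{Conclusion}\label{sec:conclusion}

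We have studied whether the backtracking loop in adaptive Normalized Steepest Descent can be replaced by a step-size formula when the objective is only locally smooth. For quasar-convex functions on $\R^n$ with bounded sub-level sets, this is possible exactly for Euclidean norms and normed planes. For convex functions with a minimizer, it is possible in every finite-dimensional norm, using gradients alone. In $\ell^1$ and $\ell^\infty$, it is impossible for deterministic rules even under convexity.

Three questions remain open. Our bound on $A(n,c)$ is an iterated exponential in $n$, and we do not know the best constant in Theorem~\ref{thm:convex}(i). We do not know whether Theorem~\ref{thm:infinite} extends to $\ell^p$ for $1<p<+\infty$ with $p\ne2$. Finally, the results here are theoretical, and the practical performance of Algorithm~\ref{alg:cap} relative to ACGD has not been tested.

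\end{document}
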